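\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\DPP}{\operatorname{DPP}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Sampling of Determinantal Point Processes\\ from Kernel Evaluations Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To sample a general determinantal point process (DPP) exactly from its kernel $K$, known algorithms first factorize the whole kernel. This is expensive on a large finite set and usually impossible on a continuous space. We show that no such step is needed. On an arbitrary space, a DPP with $n\geq 1$ points on average, whose eigenvalues are known to be at most $1-\delta$, can be sampled exactly by drawing $O(\delta^{-2}n\log 2n)$ points from its intensity, in expectation, and evaluating $K$ at these points. The running time is polynomial in $n$ and $1/\delta$. It does not depend on the size or the dimension of the ground set, nor on the rank or the regularity of the kernel. We also prove a matching lower bound on the number of points, for small $\delta$ and $n\geq\delta^{-2}$.
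\end{abstract}

\noindent\textit{Keywords:} Determinantal point processes; exact sampling; thinning; Poisson process; Cholesky decomposition; Bernoulli factory; query complexity

\smallskip
\noindent\textit{Mathematics Subject Classification:} Primary 60G55; Secondary 68U20, 68Q17

\bigskip

Determinantal point processes (DPPs) describe random configurations whose points avoid one another. They were introduced as a model for fermions \cite{Macchi}, and they are now a standard tool for regular point patterns in spatial statistics \cite{LMR} and for diverse subsets in machine learning \cite{KT}. A DPP is specified by its marginal kernel $K$, and all its correlation functions are obtained by evaluating $K$ at finitely many points. Drawing a sample has so far required much more than such evaluations.

The spectral algorithm of Hough et al.\ \cite{HKPV} needs the eigenvalues and eigenfunctions of $K$, unless $K$ is known to be a projection. On a ground set with $N$ elements, Launay, Galerne and Desolneux \cite{LGD} showed how to avoid the eigendecomposition, and Poulson \cite{Poulson} developed related factorization samplers. The algorithm of \cite{LGD} draws a Bernoulli process $X$ and thins it to the desired DPP $Y$. When the largest eigenvalue $\lambda_{\max}(K)$ is smaller than one, they prove that
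\begin{equation}\label{eq:LGD}
\E|X|\leq\Big(1+\frac{\lambda_{\max}(K)}{2(1-\lambda_{\max}(K))}\Big)\E|Y| .
\end{equation}
So the number of candidate points does not depend on $N$. However, the probabilities used to draw and to thin these points come from Cholesky decompositions involving the whole matrix $I-K$. The cost remains cubic in $N$, and the method is restricted to finite sets.

Faster samplers exist when more information is supplied. The intermediate sampling methods of \cite{Derezinski,DCV,CDV} take as input the matrix $L=K(I-K)^{-1}$, or a low-rank factor of it. The sampler of \cite{ALV} is approximate and requires access to the probabilities of individual configurations. For a projection of rank $n$, thinning $O(n\log n)$ independent proposals is enough \cite{BTA}. To apply any of these methods to a general marginal kernel, one must first invert or factorize it.

On a continuous space the obstacle is more serious, because the eigenfunctions are rarely known. This is already the case for the Gaussian, Whittle--Mat\'ern and Cauchy models on a square. The usual remedy is to replace the kernel by a periodic approximation and to truncate its Fourier series \cite{LMR}; see \cite{LR} for a review. Coupling from the past is exact but uses the kernel of $L$ \cite{DFL}. The recent works \cite{JK,TGG} study approximations of DPPs on general spaces. To our knowledge, no exact algorithm that uses only the values of $K$ was available.

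This paper gives such an algorithm. It assumes a known bound $\lambda_{\max}(K)\leq1-\delta$, which is the regime of \eqref{eq:LGD}, and it works on any space. It thins $O(\delta^{-2}n\log 2n)$ points drawn from the intensity, where $n=\max(\E|Y|,1)$, and it never looks at the kernel anywhere else (Theorems \ref{thm:exact} and \ref{thm:cost}). We then show that this number of points is optimal up to a constant factor, including the logarithm and the exponent of $\delta$, when $\delta$ is small and $n\geq\delta^{-2}$ (Theorem \ref{thm:lower}). The bound on $\lambda_{\max}(K)$ cannot be dropped (Proposition \ref{prop:nogap}).

Our starting point is that a reweighted Poisson sample preserves determinants in expectation, a fact exploited in \cite{Derezinski,DLM}. It suggests restricting $K$ to such a sample and drawing a finite DPP. The restricted matrix occasionally has an eigenvalue above one, and discarding or correcting it would introduce a bias. We prevent this event instead. The sample is built progressively, and it is made denser and lighter whenever its largest eigenvalue approaches a moving barrier.

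Moving barriers were introduced for spectral sparsification in \cite{BSS} and combined with adaptive random sampling in \cite{CMP}. Our problem also contains a classical one. For the kernel $2\cdot\mathbf 1_B(x)\mathbf 1_B(y)$ on $[0,1]$, the sample is nonempty with probability $2|B|$, so a sampler must turn coins of unknown bias $p$ into a coin of bias $2p$. This is the Bernoulli factory problem of \cite{KO,NP,Huber}, and our algorithm can be read as a matrix version of such a factory.

Section \ref{sec:setting} fixes the notation and the assumptions. Section \ref{sec:poisson} reduces the problem to the construction of a weighted configuration and explains why a Poisson process is not enough. Section \ref{sec:adaptive} contains the algorithm, the proof that it is exact, and its complexity. The lower bounds are in Section \ref{sec:lower}. Section \ref{sec:applications} gives some applications, and Section \ref{sec:discussion} closes with the limits of the method.

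\section{DPPs and the Information Available to the Sampler}\label{sec:setting}

The ground set $\Y$ is a standard Borel space with a $\sigma$-finite measure $\mu$. A kernel is a function
$$K(x,y)=\phi_x^*\phi_y ,\qquad \int K(x,x)\,\mu(dx)<\infty,$$
where $x\mapsto\phi_x$ is a measurable map into a separable Hilbert space. This covers positive semi-definite matrices, continuous positive semi-definite functions on a compact metric space, and the Mercer kernel of any positive trace-class operator. The vectors $\phi_x$ appear only in the proofs. The operator
$$C=\int\phi_x\phi_x^*\,\mu(dx)$$
has the same nonzero eigenvalues as the integral operator of $K$ on $L^2(\mu)$. We write $\|\cdot\|$ for the operator norm, so that $\lambda_{\max}(K)=\|C\|$. For a tuple $z=(z_1,\dots,z_k)$, we let $K_z=(K(z_a,z_b))_{a,b\leq k}$.

A point process $Y$ has distribution $\DPP(K)$ if, for all $k\geq1$ and all bounded measurable $f\geq0$,
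\begin{equation}\label{eq:def}
\E\sum_{y_1,\dots,y_k\in Y}^{\neq}f(y_1,\dots,y_k)=\int f(z)\det(K_z)\,\mu^{k}(dz),
\end{equation}
where the sum runs over tuples of distinct points. Such a process exists if and only if $\lambda_{\max}(K)\leq1$, and \eqref{eq:def} determines its distribution \cite{HKPV}. The sampler is given the following.
\begin{enumerate}[label=(A\arabic*),itemsep=0mm]
\item It can evaluate $K$ at any pair of points.
\item It knows a function $\rho$ with $\rho(x)\geq K(x,x)$, together with $n=\int\rho\,d\mu\in[1,\infty)$, and it can draw points from the probability measure $\rho\mu/n$.
\item It knows $\delta\in(0,\frac12]$ such that $\lambda_{\max}(K)\leq\lambda$, where $\lambda=1-\delta$.
\end{enumerate}
The natural choice is the intensity $\rho(x)=K(x,x)$, for which $n=\E|Y|$; if $\E|Y|<1$, one multiplies $\rho$ by a constant. Operations on real numbers, evaluations of $K$ and $\rho$, uniform variables and the draws in (A2) all have unit cost.

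Replacing $\mu$ by $\rho\mu$ and $K(x,y)$ by $K(x,y)/\sqrt{\rho(x)\rho(y)}$ on $\{\rho>0\}$ changes neither \eqref{eq:def} nor the nonzero eigenvalues. In Sections \ref{sec:poisson} and \ref{sec:adaptive} we may therefore assume that
\begin{equation}\label{eq:normal}
\mu(\Y)=n,\qquad \|\phi_x\|\leq1,\qquad \Tr C\leq n,\qquad \|C\|\leq\lambda .
\end{equation}
Hadamard's inequality then gives $0\leq\det(K_z)\leq1$ for every tuple $z$.

Finally, we recall how to sample a DPP on $\{1,\dots,M\}$ with a Hermitian matrix $0\preceq G\preceq I$ as kernel. For $a=1,\dots,M$, keep the index $a$ with probability $G(a,a)$, then subtract
$$\frac{G(b,a)G(a,c)}{G(a,a)-\mathbf 1_{\{a\text{ is not kept}\}}}$$
from $G(b,c)$ for all $b,c>a$. This is the sequential algorithm of \cite{LGD}, in the form given in \cite{Poulson}. It is exact and takes $O(M^3)$ operations.

\section{Sampling through a Weighted Configuration}\label{sec:poisson}

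\subsection{Unbiased Configurations}

A weighted configuration is a finite random list $X=(x_a,v_a)_{a}$ of points $x_a\in\Y$ with weights $v_a>0$. For a function $F$ on $\Y^k$, set
$$U_kF(X)=\sum_{a_1,\dots,a_k}^{\neq}v_{a_1}\cdots v_{a_k}\,F(x_{a_1},\dots,x_{a_k}),$$
where the indices are distinct. We call $X$ \emph{unbiased} if
\begin{equation}\label{eq:unbiased}
\E\, U_kF(X)=\int F\,d\mu^k\qquad\text{for all $k\geq1$ and all bounded measurable $F\geq0$.}
\end{equation}
With $X$ we associate a matrix and an operator,
$$G(X)=\big(\sqrt{v_av_b}\,K(x_a,x_b)\big)_{a,b},\qquad S(X)=\sum_av_a\phi_{x_a}\phi_{x_a}^* .$$
They are positive semi-definite and have the same nonzero eigenvalues. The matrix $G(X)$ can be computed from (A1).

\begin{proposition}[Thinning an unbiased configuration]\label{prop:thin}
Let $X$ be unbiased, with $\|G(X)\|\leq1$ almost surely. Given $X$, let $A$ be a set of indices with distribution $\DPP(G(X))$. Then $Y=\{x_a:a\in A\}$ has distribution $\DPP(K)$.
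\end{proposition}

\begin{proof}
For distinct indices $a_1,\dots,a_k$ and $z=(x_{a_1},\dots,x_{a_k})$, we have
$$\P(a_1,\dots,a_k\in A\mid X)=v_{a_1}\cdots v_{a_k}\det(K_z).$$
In particular, two indices with the same location are never both selected. The left-hand side of \eqref{eq:def} is thus $\E\,U_kF(X)$ with $F(z)=f(z)\det(K_z)$, and \eqref{eq:unbiased} concludes.
\end{proof}

\subsection{A First Attempt with a Poisson Process}

The $k$-th factorial moment measure of a Poisson process with intensity $\nu$ is $\nu^k$ \cite[Chapter 4]{LP}. Hence a Poisson process with intensity $\mu/w$, in which every point has weight $w$, is unbiased. When $w$ is small, $S(X)$ is close to $C$ with high probability, and then $\|G(X)\|\leq1$.

High probability is not sufficient for Proposition \ref{prop:thin}. If $n=1$ and $K$ is a constant $p>0$, the nonzero eigenvalue of $G(X)$ is $pw|X|$. It is unbounded however small $w$ is. Truncating it at one, or conditioning it to be at most one, lowers the probability that $Y$ is nonempty. We need a configuration that is still unbiased and whose norm is controlled on every run.

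\section{Adaptive Thinning Algorithm}\label{sec:adaptive}

We give each point an arrival time in $(0,1]$, and we let the weight $w$ change in view of the points that have already arrived.

\subsection{General Framework of Adaptive Refinement}

Fix $w_1,w_2,\ldots\in(0,1]$. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes on $(0,1]\times\Y$, where $\Pi_j$ has intensity $w_j^{-1}dt\,\mu(dx)$ and its points carry the weight $w_j$. Let $\mathcal F_t$ be generated by all these processes up to time $t$.

\begin{proposition}[Adaptive refinement]\label{prop:refine}
Let $0=\tau_0\leq\tau_1\leq\dots\leq1$ be $(\mathcal F_t)$-stopping times such that, almost surely, $\tau_j=1$ for some $j$. Let $X$ be the union over $j\geq1$ of the points of $\Pi_j$ with times in $(\tau_{j-1},\tau_j]$. Then $X$ is unbiased.
\end{proposition}

\begin{proof}
Fix $k$ and a measurable $F$ with $0\leq F\leq1$. Let $X^{(j)}$ consist of the points of $X$ up to time $\tau_{j-1}$ and of all the points of $\Pi_j$ after that time. Then $X^{(1)}=\Pi_1$ is unbiased.

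The configurations $X^{(j)}$ and $X^{(j+1)}$ have the same points up to time $\tau_j$, and these early points are $\mathcal F_{\tau_j}$-measurable. Their late points come from $\Pi_j$ and $\Pi_{j+1}$ respectively. By the strong Markov property, given $\mathcal F_{\tau_j}$, the locations of the late points form a Poisson process with intensity $(1-\tau_j)\mu/w$ and weight $w$, where $w=w_j$ in the first case and $w=w_{j+1}$ in the second.

Split the sum $U_kF$ according to which of the $k$ positions hold a late point. If there are $l$ such positions, the conditional expectation of the weighted sum over the late points is an integral against $((1-\tau_j)\mu)^l$. It does not depend on $w$. Therefore $\E\,U_kF(X^{(j+1)})=\E\,U_kF(X^{(j)})$, and every $X^{(j)}$ is unbiased.

Almost surely, $X^{(j)}=X$ for all large $j$, so it remains to check uniform integrability. Let $W_j$ be the total weight of $X^{(j)}$, so that $U_kF(X^{(j)})\leq W_j^k$. Expand $W_j^{2k}$ and group the terms according to the partition $\mathcal P$ of $\{1,\dots,2k\}$ that records which indices coincide. Since the weights are at most one,
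$$\E\,W_j^{2k}\leq\sum_{\mathcal P}\E\,U_{|\mathcal P|}1(X^{(j)})=\sum_{\mathcal P}n^{|\mathcal P|}.$$
The sequence $(U_kF(X^{(j)}))_j$ is thus bounded in $L^2$, and \eqref{eq:unbiased} passes to the limit.
\end{proof}

\subsection{Adaptive Thinning Algorithm for DPPs}

Write $S_t$ for the operator $S$ of the points that have arrived by time $t$. It grows on average at rate $C$, whose norm is at most $\lambda$. We will keep $\|S_t\|$ below the line $\delta+\lambda t$, which reaches one at $t=1$. The algorithm proceeds by levels $j=1,2,\dots$, with parameters
\begin{equation}\label{eq:param}
h_j=2^{-j-2}\delta,\qquad w_j=\frac{h_j^2}{j+\log 2n}.
\end{equation}
Level $j$ starts at distance at least $8h_j$ from the line and is allowed to use half of this margin. Since $w_j\leq h_j$, a single point cannot carry the norm across the line.

\begin{algorithm}[H]
\begin{enumerate}[itemsep=1mm]
\item Initialization: $t\leftarrow0$, $j\leftarrow1$, $X\leftarrow\emptyset$.
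\item While $t<1$, perform the following round.
\begin{itemize}[itemsep=0mm]
\item Set $t'=\min(t+h_j,1)$ and $b=\delta+\lambda t-5h_j$.
\item Draw the points of $\Pi_j$ with times in $(t,t']$. Append them to $X$ in order of arrival, with weight $w_j$.
\item Run the Cholesky decomposition of $bI-G(X)$, in this order.
\item If all the pivots are positive, set $t\leftarrow t'$.
\item Otherwise, let $a$ be the first index whose pivot is not positive. Keep the point $a$, delete the later points, set $t$ to the arrival time of $a$, and set $j\leftarrow j+1$.
\end{itemize}
\item Draw $A\sim\DPP(G(X))$ with the sequential algorithm. Return $Y=\{x_a:a\in A\}$.
\end{enumerate}
\caption{Adaptive thinning algorithm for a DPP with kernel $K$}
\label{alg:main}
\end{algorithm}

The first $a$ pivots are positive if and only if the operator $S$ of the first $a$ points has norm less than $b$. The Cholesky decomposition therefore detects the first point at which $\|S_t\|$ reaches $b$, without computing any eigenvalue. This point must be kept, since it is what makes the change of level occur at a stopping time.

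\begin{theorem}[Exact sampling from kernel evaluations]\label{thm:exact}
Under (A1)--(A3), Algorithm \ref{alg:main} stops almost surely, the final matrix satisfies $\|G(X)\|<1$, and the output has distribution $\DPP(K)$. Moreover, the last level $J$ satisfies
\begin{equation}\label{eq:levels}
\P(J>j)\leq e^{-j(j+1)/2},\qquad j\geq0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_j$ be the time at which level $j$ ends, with $\tau_j=1$ if level $j+1$ is never reached, and let $\tau_0=0$. We first show by induction that, whenever level $j$ is reached,
\begin{equation}\label{eq:invariant}
\|S_{\tau_{j-1}}\|\leq\delta+\lambda\tau_{j-1}-8h_j .
\end{equation}
For $j=1$ both sides vanish. Assume \eqref{eq:invariant} for some $j$. Every round of level $j$ then begins with $\|S_t\|<b$. For the first round this follows from \eqref{eq:invariant}. For the others it holds because the previous round succeeded with a smaller threshold. So a nonpositive pivot can only occur at one of the new points. If it occurs at time $u=\tau_j$, the norm was less than $b$ just before $u$, and the point adds at most $w_j\leq h_j$ to it. Hence
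$$\|S_u\|\leq b+h_j\leq\delta+\lambda u-4h_j=\delta+\lambda u-8h_{j+1},$$
which is \eqref{eq:invariant} for $j+1$. The same argument shows that $\|S_t\|<\delta+\lambda t\leq1$ throughout the run.

Next we bound the number of levels. Suppose that level $j$ starts at time $\tau=\tau_{j-1}$ and fails at time $u$, in a round that began at time $t\geq u-h_j$. Then $\|S_u\|\geq\delta+\lambda t-5h_j$, and \eqref{eq:invariant} gives
$$\|S_u-S_\tau\|\geq\lambda(t-\tau)+3h_j\geq\lambda(u-\tau)+2h_j .$$
The increment $S_u-S_\tau$ is made of points of $\Pi_j$, whereas $\tau$ and the event $\{J\geq j\}$ depend only on $\Pi_1,\dots,\Pi_{j-1}$. The maximal inequality of Appendix \ref{app:max} thus yields
$$\P(J>j\mid J\geq j)\leq\frac n\lambda\,e^{-h_j^2/w_j}=\frac{e^{-j}}{2\lambda}\leq e^{-j}.$$
This proves \eqref{eq:levels}. Level $j$ has at most $\lceil1/h_j\rceil$ rounds, so the algorithm stops almost surely.

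Finally, the decision to change level at a given point depends only on this point and on the earlier ones. The $\tau_j$ are therefore stopping times, and the final configuration is the one of Proposition \ref{prop:refine}. It is unbiased and $\|G(X)\|=\|S_1\|<1$, so Proposition \ref{prop:thin} applies.
\end{proof}

\subsection{Computational Complexity}

\begin{theorem}[Cost of the algorithm]\label{thm:cost}
Let $M$ be the number of points drawn by Algorithm \ref{alg:main}, including the deleted ones, and set $M_0=\delta^{-2}n\log2n$. For every $p\geq1$ there is a constant $c_p$, depending only on $p$, such that
$$(\E M^p)^{1/p}\leq c_pM_0 .$$
On average, the algorithm uses $O(M_0^2)$ evaluations of $K$ and $O(M_0^3/\delta)$ operations, with absolute implied constants.
\end{theorem}

\begin{proof}
Let $N_j$ be the total number of points of $\Pi_j$. It is a Poisson variable with mean
$$n/w_j=4^{j+2}\delta^{-2}n(j+\log2n)\leq 3j\,4^{j+2}M_0 .$$
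This mean is at least one, so $(\E N_j^p)^{1/p}\leq c_p'\,n/w_j$ for a constant $c_p'$. We have $M\leq\sum_jN_j\mathbf 1_{\{J\geq j\}}$, and $N_j$ is independent of $\{J\geq j\}$. By Minkowski's inequality and \eqref{eq:levels},
$$(\E M^p)^{1/p}\leq c_p'M_0\sum_{j\geq1}3j\,4^{j+2}e^{-j(j-1)/(2p)},$$
and the series converges. In the same way, the number of rounds $R\leq\sum_j\lceil1/h_j\rceil\mathbf 1_{\{J\geq j\}}$ satisfies $(\E R^2)^{1/2}=O(1/\delta)$.

The kernel is evaluated at most $M^2$ times. Each round, as well as the last step, takes $O((M+1)^3)$ operations. The Cauchy--Schwarz inequality and the case $p=6$ give $\E[R(M+1)^3]=O(M_0^3/\delta)$.
\end{proof}

For fixed $\delta$, a sample thus costs $O(n^2\log^22n)$ kernel evaluations and $O(n^3\log^32n)$ operations. Up to the logarithms, this is the cost of computing one $n\times n$ minor of $K$ by Gaussian elimination.

\section{Lower Bounds}\label{sec:lower}

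We now show that these requirements belong to the problem rather than to our method. It is enough to consider $\Y=\{1,\dots,N\}$ with the counting measure. Let $\mathcal K(N,n,\delta)$ be the set of real symmetric matrices with $0\preceq K\preceq(1-\delta)I$ whose diagonal entries all equal $n/N$. On this class (A2) holds with the uniform distribution.

An \emph{exact sampler} for the class is any randomized algorithm that reads entries of $K$ adaptively and, for each $K$ in the class, stops almost surely and returns a sample of $\DPP(K)$. It may depend on $N$, $n$ and $\delta$, and its computations are unrestricted. A point is \emph{inspected} if it is the row or the column of an entry that has been read.

\subsection{Number of Entries and Role of the Spectral Bound}

\begin{proposition}[Quadratically many entries are needed]\label{prop:entries}
If $N\geq4n$ and $\delta\leq\frac12$, every exact sampler for $\mathcal K(N,n,\delta)$ reads on average at least $\frac12n^2(1-\frac1N)$ entries of $K=\frac nNI$.
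\end{proposition}

\begin{proof}
For $x\neq y$, let $K'$ be obtained from $K$ by setting the entries $(x,y)$ and $(y,x)$ to $n/N$. It belongs to the class, and $\DPP(K')$ never contains both $x$ and $y$. A run that reads neither of these entries behaves in the same way on $K$ and on $K'$. So, on the input $K$, the sampler almost surely reads an entry for each pair of points that it returns. The expected number of such pairs is $\binom N2(n/N)^2$.
\end{proof}

The next statement adapts the argument of Keane and O'Brien \cite{KO} for Bernoulli factories.

\begin{proposition}[A spectral bound is needed]\label{prop:nogap}
Let $N$ be a multiple of $6$. Every exact sampler for $\mathcal K(N,\frac32,0)$ inspects on average at least $N/48$ points for some kernel with $\lambda_{\max}(K)=\frac34$.
\end{proposition}

\begin{proof}
Split $\Y$ into two blocks, and let $K(x,y)$ be $3/(2N)$ if $x$ and $y$ are in the same block and $0$ otherwise. When the blocks have equal sizes, the nonzero eigenvalues are $\frac34,\frac34$, and $\P(Y=\emptyset)=\det(I-K)=\frac1{16}$.

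Suppose that, with positive probability, the sampler returns $\emptyset$ after inspecting at most $N/3$ points. Then it does so with positive probability for one fixed set $D$ of inspected points. By moving points outside $D$, we can give the blocks the sizes $2N/3$ and $N/3$. The new kernel is in the class and agrees with $K$ on $D\times D$, so the sampler still returns $\emptyset$ with positive probability. But this kernel has an eigenvalue equal to one, a contradiction. Hence more than $N/3$ points are inspected with probability at least $\frac1{16}$.
\end{proof}

\subsection{Optimality of the Number of Points}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\leq\delta_0$, let $n\geq\delta^{-2}$ be an even integer, and let $N$ be large enough in terms of $n$ and $\delta$. Then every exact sampler for $\mathcal K(N,n,\delta)$ inspects on average at least
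$$c\,\delta^{-2}n\log n$$
points for some kernel of the class.
\end{theorem}

The hard kernels contain $n/2$ Bernoulli factory problems. A sampler need not treat them separately, so we bound its probability of stopping early by a linear inequality that multiplies over the blocks. Write $B_q(k)=\binom Tkq^k(1-q)^{T-k}$. The following lemma is proved in Appendix \ref{app:signed}.

\begin{lemma}[A signed mixture of binomial distributions]\label{lem:signed}
There is an absolute constant $c_0>0$ such that, for $0<\delta\leq\frac18$ and every integer $T\geq\delta^{-2}$, some finitely supported signed measure $\sigma$ on $(0,\frac12-\delta]$, of total variation one, satisfies
$$\int B_q(k)\,\sigma(dq)\geq0\quad(0\leq k\leq T),\qquad \varepsilon:=\int(2q-1)\,\sigma(dq)\geq2\delta e^{-c_0\delta^2T}.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $m=n/2$ and $T=\lfloor\delta^{-2}(\log n)/(4c_0)\rfloor$. Since $n\geq\delta^{-2}$, we can choose $\delta_0\leq\frac18$ so small that
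\begin{equation}\label{eq:T}
T\geq\delta^{-2}\geq64,\qquad m(e/4)^T\leq\tfrac14 .
\end{equation}
Let $\sigma$ and $\varepsilon$ be given by Lemma \ref{lem:signed}. Then $m\varepsilon\geq n\delta\, n^{-1/4}\geq n^{1/4}$.

Suppose that, for infinitely many $N$, some exact sampler inspects on average at most $nT/64$ points for every kernel of the class. We make it also inspect the points that it returns. This adds at most $n$ to the average, which is then at most $nT/32=mT/16$. Below, $o(1)$ refers to $N\to\infty$ along these values, the other parameters being fixed.

\emph{The random kernel.} Let $q\in(0,\frac12-\delta]^m$. Independently for each point of $\Y$, choose a group $i$ uniformly in $\{1,\dots,m\}$ and declare the point active with probability $q_i$. Let $D_i$ be the set of active points of group $i$. Set $K(x,y)=n/N$ if $x=y$ or if $x$ and $y$ lie in the same $D_i$, and $K(x,y)=0$ otherwise.

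This matrix is block diagonal. The block $D_i$ has rank one and eigenvalue $p_i=n|D_i|/N$, which tends in probability to $2q_i\leq1-2\delta$. So $K\in\mathcal K(N,n,\delta)$ with probability $1-o(1)$. Let $Z_i$ be the indicator that the output meets $D_i$. For a kernel of the class, the $Z_i$ are independent Bernoulli variables with parameters $p_i$. Let $\mathcal E$ be the event that the sampler stops and has inspected at most $T$ points of each group. Averaging over the kernel, we obtain for all $z\in\{0,1\}^m$
\begin{equation}\label{eq:exactness}
\P_q(\mathcal E,\,Z=z)\leq\prod_{i=1}^m(2q_i)^{z_i}(1-2q_i)^{1-z_i}+o(1).
\end{equation}

\emph{The event $\mathcal E$ is likely.} We may generate the kernel while the sampler runs. When a point is first inspected, its group is read from an independent uniform sequence. Its activity is then read from a row of independent coins of bias $q_i$ attached to its group $i$. By Markov's inequality, the sampler stops after inspecting at most $mT/4$ points with probability at least $\frac34-o(1)$. A given group occurs more than $T$ times among the first $\lfloor mT/4\rfloor$ terms of the sequence with probability at most $\binom{\lfloor mT/4\rfloor}{T}m^{-T}\leq(e/4)^T$. By \eqref{eq:T},
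\begin{equation}\label{eq:likely}
\P_q(\mathcal E)\geq\tfrac12-o(1).
\end{equation}

\emph{The event $\mathcal E$ is unlikely.} The event $\{\mathcal E,Z=z\}$ is determined by the internal randomness of the sampler, the sequence of groups, and the first $T$ coins of each row. Only the coins depend on $q$. Hence
\begin{equation}\label{eq:bernstein}
\P_q(\mathcal E,\,Z=z)=\sum_{k\in\{0,\dots,T\}^m}\alpha(z,k)\prod_{i=1}^mB_{q_i}(k_i),
\end{equation}
with coefficients $\alpha(z,k)\geq0$ that do not depend on $q$. Consider the nonnegative measures $\nu_1=|\sigma|$ and $\nu_0=|\sigma|+\sigma$. The first is a probability measure, and $\int B_q(k)\,d\nu_0\geq\int B_q(k)\,d\nu_1\geq0$ for all $k$. Using \eqref{eq:bernstein} and then \eqref{eq:exactness},
\begin{align*}
\int\P_q(\mathcal E)\,\nu_1^m(dq)&\leq\sum_{z\in\{0,1\}^m}\int\P_q(\mathcal E,\,Z=z)\,\nu_{z_1}(dq_1)\cdots\nu_{z_m}(dq_m)\\
&\leq\Big(\int2q\,\nu_1(dq)+\int(1-2q)\,\nu_0(dq)\Big)^m+o(1)\\
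&=(1-\varepsilon)^m+o(1).
\end{align*}
The errors can be summed because only finitely many $q$ and $z$ are involved. Since $(1-\varepsilon)^m\leq\exp(-n^{1/4})<\frac12$, this contradicts \eqref{eq:likely}. So for all large $N$, every exact sampler inspects on average more than $nT/64$ points for some kernel, which proves the theorem.
\end{proof}

It is instructive to compare this with \eqref{eq:LGD}. When the whole kernel has been processed, $O(n/\delta)$ candidate points are enough. When the kernel is seen only on the candidates, the right number is of order $\delta^{-2}n\log n$.

\section{Applications}\label{sec:applications}

\subsection{DPP Models}

\begin{enumerate}[label=(\alph*)]
\item \emph{Finite ground sets.} Reading the diagonal of an $N\times N$ kernel once, and storing it in an alias table, provides (A2) in $O(N)$ operations. After that, each exact sample has a cost independent of $N$. If the diagonal is constant, even this pass is unnecessary.

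\item \emph{Stationary models.} Let $K(x,y)=K_0(x-y)$ on a bounded window $W\subset\R^d$, with $K_0$ continuous and with spectral density $\widehat K_0$. Assumption (A2) only asks for uniform points in $W$, and $\lambda_{\max}(K)\leq\sup\widehat K_0$. For the Gaussian model $K_0(u)=\varrho\exp(-|u|^2/\alpha^2)$, this bound is $\varrho(\sqrt\pi\alpha)^d$. When $K_0$ is positive, Young's inequality also gives
$$\lambda_{\max}(K)\leq\int_{W-W}K_0<\int_{\R^d}K_0\leq1 .$$
The Gaussian, Whittle--Mat\'ern and Cauchy models of \cite{LMR} can therefore be sampled exactly on any bounded window, in any dimension and for all admissible parameters.

\item \emph{Arbitrary kernels.} If we only know that $\lambda_{\max}(K)\leq1$, we can run the algorithm on $(1-\delta)K$. By \eqref{eq:def}, the output is distributed as a sample of $\DPP(K)$ in which each point has been erased independently with probability $\delta$. Taking $\delta=\epsilon/n$ with $\epsilon\leq\frac12$, any DPP satisfying (A1) and (A2) is sampled within total variation distance $\epsilon$ in time polynomial in $n/\epsilon$.
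\end{enumerate}

\subsection{Estimating the Likelihood}

The spectrum of $K$ is also the obstacle to likelihood inference \cite{LMR}. In the normalization \eqref{eq:normal}, the likelihood, or Janossy density, of a tuple $y$ is
$$\ell(y)=\sum_{k\geq0}\frac{(-1)^k}{k!}\int\det(K_{(y,z)})\,\mu^k(dz).$$
In particular, $\ell(\emptyset)$ is the Fredholm determinant $\det(I-K)$. If $\det(K_y)>0$, let $K^y(x,x')=K(x,x')-K(x,y)K_y^{-1}K(y,x')$, where $K(x,y)$ and $K(y,x')$ denote a row and a column indexed by the tuple $y$.

\begin{corollary}[Positive unbiased likelihood estimator]
Let $X$ be the configuration built by Algorithm \ref{alg:main}, and let $G^y=(\sqrt{v_av_b}\,K^y(x_a,x_b))_{a,b}$. For every $y$ with $\det(K_y)>0$, the variable $\widehat\ell(y)=\det(K_y)\det(I-G^y)$ satisfies
$$0<\widehat\ell(y)\leq\det(K_y),\qquad \E\,\widehat\ell(y)=\ell(y).$$
\end{corollary}

\begin{proof}
The bounds follow from $0\preceq G^y\preceq G(X)\prec I$. Let $F_k(z)=\det(K_{(y,z)})$ for $z\in\Y^k$. By Schur's formula, $F_k(z)=\det(K_y)\det(K^y_z)$. Expanding $\det(I-G^y)$ in principal minors gives $\widehat\ell(y)=\sum_k(-1)^kU_kF_k(X)/k!$, where the term $k=0$ is $\det(K_y)$. By \eqref{eq:unbiased}, the expected absolute values of the terms sum to at most $e^n$, so we can take expectations term by term.
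\end{proof}

Positivity and unbiasedness are the two properties needed for a pseudo-marginal Markov chain to have the exact posterior as its invariant distribution \cite{AR}.

\section{Discussion}\label{sec:discussion}

A bound on the largest eigenvalue is the only global information on the spectrum that is needed to sample a DPP exactly. Given such a bound, finite and continuous ground sets are handled by the same algorithm at the same cost, and the only factorizations involved are triangular decompositions of matrices of expected size $O(\delta^{-2}n\log2n)$.

The method has limits. The constants in \eqref{eq:param} were chosen to keep the proofs short, and we report no numerical experiments. Any other weights $w_j\leq h_j$ preserve exactness as long as the algorithm stops almost surely, which leaves room for tuning. Theorem \ref{thm:lower} concerns the number of points, and we do not know the best dependence on $\delta$ of the number of entries or of operations. Some restriction such as $n\geq\delta^{-2}$ is natural in that theorem, since a single Bernoulli factory needs only $O(1/\delta)$ coins \cite{Huber}.

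Finally, the restriction of the sine or Ginibre kernel to a large window has eigenvalues exponentially close to one. For such kernels our exact algorithm is slow, and only the approximate version of Section \ref{sec:applications} is polynomial. The lower bounds show that a fast exact sampler for them must use more of their structure than the intensity and a bound on the spectrum.

\appendix

\section{A Maximal Inequality for Poisson Sums of Operators}\label{app:max}

The following proof is the trace exponential method of Ahlswede and Winter \cite{AW}, with the identity subtracted to remove the dimension, in the spirit of \cite{Minsker}.

\begin{lemma}
Assume \eqref{eq:normal} with $n\geq1$ and $0<\lambda\leq1$. Let $(t_a,x_a)$ be a Poisson process on $(0,1]\times\Y$ with intensity $w^{-1}dt\,\mu(dx)$, and let $S_t=w\sum_{t_a\leq t}\phi_{x_a}\phi_{x_a}^*$. Then, for $0<h\leq1$,
$$\P\big(\exists\,t\leq1:\ \|S_t\|\geq\lambda t+2h\big)\leq\frac n\lambda\,e^{-h^2/w}.$$
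\end{lemma}

\begin{proof}
Set $\theta=h/w$ and $\kappa=(e^h-1)/w$, so that $0\leq\kappa-\theta\leq h^2/w$. For a positive operator $S$ of finite rank, define
$$V(S)=\Tr(e^{\theta S}-I)+n/\lambda .$$
Since $n/\lambda\geq1$, we have $V(S)\geq e^{\theta\|S\|}$.

If $\|\phi\|\leq1$, convexity gives $e^{h\phi\phi^*}\preceq I+(e^h-1)\phi\phi^*$. We apply the Golden--Thompson inequality $\Tr e^{H+H'}\leq\Tr(e^He^{H'})$, valid for Hermitian matrices, on a finite-dimensional subspace containing $\phi$ and the range of $S$. This yields
$$V(S+w\phi\phi^*)-V(S)\leq(e^h-1)\,\phi^*e^{\theta S}\phi .$$
Therefore
$$\frac1w\int\big(V(S+w\phi_x\phi_x^*)-V(S)\big)\,\mu(dx)\leq\kappa\Big(\Tr\big((e^{\theta S}-I)C\big)+\Tr C\Big)\leq\kappa\lambda V(S).$$
The left-hand side is the generator of the jump process $(S_t)$ applied to $V$. All the variables involved are integrable, because $V(S_t)\leq N_1e^{hN_1}+n/\lambda$, where $N_1$ is the Poisson number of points. Hence $e^{-\kappa\lambda t}V(S_t)$ is a nonnegative supermartingale that starts from $n/\lambda$.

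If $\|S_t\|\geq\lambda t+2h$ for some $t\leq1$, the supermartingale is at that time at least
$$\exp\big(2\theta h-(\kappa-\theta)\lambda t\big)\geq e^{h^2/w}.$$
The maximal inequality for nonnegative supermartingales concludes.
\end{proof}

\section{Construction of the Signed Measure}\label{app:signed}

We prove Lemma \ref{lem:signed}. Let $\Lambda=\delta^2T\geq1$ and $q_0=\frac12-\delta$. Let $k$ have distribution $B_{q_0}$, and set
$$\xi=\frac{k-Tq_0}{\delta T},\qquad\text{so that}\qquad\frac{2k}T-1=2\delta(\xi-1).$$
The variable $\xi$ is centered, with variance at most $1/(4\Lambda)$. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\E e^{s\xi}\leq e^{s^2/(8\Lambda)},\qquad s\in\R .
\end{equation}
Under $B_{q_0+3\delta}$, the variable $\xi$ has mean $3$ and variance at most $\frac14$, so the event $\{\xi\geq2\}$ has probability at least $\frac34$. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
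$$\frac9{16}\leq\P(\xi\geq2)\Big(1+\frac{9\delta^2}{q_0(1-q_0)}\Big)^T\leq\P(\xi\geq2)\,e^{39\Lambda},$$
where we used $q_0(1-q_0)\geq\frac{15}{64}$. Thus $\P(\xi\geq2)\geq e^{-40\Lambda}$.

Let $\eta=1/400$ and $d=\lceil\Lambda/(4\eta^2)\rceil$, so that $d\leq\Lambda/(2\eta^2)$. Define the nonnegative function of $k$
$$r=\big(2-e^{\eta(1-\xi)}\big)^{2d}.$$
We claim that
\begin{equation}\label{eq:shift}
\E[r\,(\xi-1)]\geq1 .
\end{equation}
On $\{\xi\geq2\}$ we have $r\geq(1+\eta/2)^{2d}\geq e^{d\eta/2}\geq e^{50\Lambda}$. The event $\{\xi\geq1\}$ therefore contributes at least $e^{10\Lambda}$ to the expectation.

On $\{\xi<1\}$, set $u=e^{\eta(1-\xi)}\geq1$. The arithmetic--geometric mean inequality gives $u-2\leq(u/3)^3$, so $|2-u|\leq\max(1,(u/3)^3)$. By \eqref{eq:hoeffding},
$$\E[r^2\mathbf 1_{\{\xi<1\}}]\leq1+\exp\Big(12d(\eta-\log3)+\frac{18d^2\eta^2}\Lambda\Big)\leq1+e^{-13d+9d}\leq2 .$$
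Since $\E(1-\xi)^2\leq2$, the Cauchy--Schwarz inequality shows that $\{\xi<1\}$ contributes at least $-2$. This proves \eqref{eq:shift}.

Now expand $r=\sum_{i=0}^{2d}\gamma_ie^{-i\eta\xi}$, where $\sum_i|\gamma_i|=(2+e^\eta)^{2d}\leq16^d$. Exponential tilting preserves the binomial family, so
$$e^{-i\eta\xi}B_{q_0}(k)=m_iB_{q_i}(k),\qquad m_i=\E e^{-i\eta\xi},$$
for distinct parameters $q_i\in(0,q_0]$. By \eqref{eq:hoeffding}, $m_i\leq e^{d/4}$. The signed measure $\sigma_0$ that gives mass $\gamma_im_i$ to $q_i$ satisfies
$$\int B_q(k)\,\sigma_0(dq)=r\,B_{q_0}(k)\geq0 .$$
Multiplying by $2k/T-1$ and summing over $k$, we get
$$\int(2q-1)\,\sigma_0(dq)=2\delta\,\E[r\,(\xi-1)]\geq2\delta .$$
The total variation of $\sigma_0$ is at most $16^de^{d/4}\leq e^{4d}\leq e^{2\Lambda/\eta^2}$. Dividing $\sigma_0$ by its total variation proves the lemma with $c_0=2/\eta^2$. \qed

\begin{thebibliography}{99}\small

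\bibitem{AW} Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} \textbf{48}, 569--579.

\bibitem{ALV} Anari, N., Liu, Y. P. and Vuong, T.-D. (2022). Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In \emph{Proc. FOCS 2022}.

\bibitem{AR} Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} \textbf{37}, 697--725.

\bibitem{BTA} Barthelm\'e, S., Tremblay, N. and Amblard, P.-O. (2023). A faster sampler for discrete determinantal point processes. In \emph{Proc. AISTATS 2023}.

\bibitem{BSS} Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} \textbf{41}, 1704--1721.

\bibitem{CDV} Calandriello, D., Derezi\'nski, M. and Valko, M. (2020). Sampling from a $k$-DPP without looking at all items. In \emph{Advances in Neural Information Processing Systems} \textbf{33}.

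\bibitem{CMP} Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. In \emph{Proc. APPROX/RANDOM 2016}.

\bibitem{DFL} Decreusefond, L., Flint, I. and Low, K. C. (2013). Perfect simulation of determinantal point processes. arXiv:1311.1027.

\bibitem{Derezinski} Derezi\'nski, M. (2019). Fast determinantal point processes via distortion-free intermediate sampling. In \emph{Proc. COLT 2019}.

\bibitem{DCV} Derezi\'nski, M., Calandriello, D. and Valko, M. (2019). Exact sampling of determinantal point processes with sublinear time preprocessing. In \emph{Advances in Neural Information Processing Systems} \textbf{32}.

\bibitem{DLM} Derezi\'nski, M., Liang, F. and Mahoney, M. W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. In \emph{Advances in Neural Information Processing Systems} \textbf{33}.

\bibitem{HKPV} Hough, J. B., Krishnapur, M., Peres, Y. and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surveys} \textbf{3}, 206--229.

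\bibitem{Huber} Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} \textbf{25}, 577--591.

\bibitem{JK} Jaquard, H. and Keriven, N. (2026). Statistical consistency of discrete-to-continuous limits of determinantal point processes. arXiv:2603.01670.

\bibitem{KO} Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} \textbf{4}, 213--219.

\bibitem{KT} Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} \textbf{5}, 123--286.

\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LGD} Launay, C., Galerne, B. and Desolneux, A. (2020). Exact sampling of determinantal point processes without eigendecomposition. \emph{J. Appl. Probab.} \textbf{57}, 1198--1221. arXiv:1802.08429.

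\bibitem{LMR} Lavancier, F., M{\o}ller, J. and Rubak, E. (2015). Determinantal point process models and statistical inference. \emph{J. R. Statist. Soc. B} \textbf{77}, 853--877.

\bibitem{LR} Lavancier, F. and Rubak, E. (2023). On simulation of continuous determinantal point processes. \emph{Statist. Comput.} \textbf{33}.

\bibitem{Macchi} Macchi, O. (1975). The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} \textbf{7}, 83--122.

\bibitem{Minsker} Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} \textbf{127}, 111--119.

\bibitem{NP} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} \textbf{15}, 93--115.

\bibitem{Poulson} Poulson, J. (2020). High-performance sampling of generic determinantal point processes. \emph{Phil. Trans. R. Soc. A} \textbf{378}, 20190059.

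\bibitem{TGG} Tran, H.-S., Gupta, P. and Ghosh, S. (2026). Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644.

\end{thebibliography}

\end{document}
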